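# WHAT STEP-BASED EXPLORATION AND A CRITIC BUY: MINIMAX RATES FOR LEARNING DETERMINISTIC POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether step-based parameter exploration with a critic learns deterministic policies from fewer samples than methods that lack these ingredients. We determine, up to logarithms, the minimax number of episodes needed to reach an $\varepsilon$-stationary deterministic policy without degrading the initial one. Let $d$ be the parameter dimension, $m$ the action dimension and $H$ the effective horizon. In Lipschitz Markov Decision Processes (MDPs), with stationarity measured at radius $\delta$, the complexity is $(\delta\varepsilon)^{-3}$ times $d^2$ from returns alone, $d\min\{d,Hm\}$ from full trajectories, and $dm$ with an accurate linear critic class. A step-based actor-critic attains the last rate. In smooth MDPs, the complexity is $H^{3/2}\varepsilon^{-6}$ times $d^2$ from returns alone and $m^2$ from trajectories, and a critic gives no further gain. The results hold at high accuracy, and the lower bounds require $m$ to be at least polylogarithmic.

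## 1 INTRODUCTION

A deterministic controller does not reveal what would have happened under other actions. It has to be perturbed during training, and the effect of the perturbation has to be separated from the randomness of the environment.

**Action-based exploration** adds noise to the controller's output (Silver et al., 2014). **Episode-based parameter exploration** draws one parameter per episode and scores it by its return (Sehnke et al., 2010; Salimans et al., 2017). **Parameter Step-Based Exploration (PSBE)** redraws the parameter at each step and scores it by a critic's temporal-difference (TD) error (Lei et al., 2025; Anonymous, 2027). The case for PSBE rests on the value of this transition-level feedback.

Existing comparisons use upper bounds. Anonymous (2027), our starting point, analyzes PSBE in a Lipschitz and a smooth regime. Stationarity of the deployed policy is obtained only in the smooth regime, with a sample size proportional to $d^4\varepsilon^{-6}$ for gradient norm $\varepsilon$. Vemula et al. (2019), Kumar et al. (2020) and Montenegro et al. (2024) bound the cost of particular action-based and episode-based methods. Xiong et al. (2022) obtain faster rates under additional assumptions on an action-value critic. Lower bounds for nonsmooth stationarity are known for exact gradients (Kornowski, 2026) and for reusable sample functions on a ball (Zhang et al., 2026). They do not model states, actions or critics.

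We compare the best possible learners under each kind of feedback. The table gives the number of episodes, up to logarithms.

| Feedback | Lipschitz regime | Smooth regime |
|---|---|---|
| Returns only | $d^2(\delta\varepsilon)^{-3}$ | $d^2H^{3/2}\varepsilon^{-6}$ |
| Trajectories | $d\min\{d,Hm\}(\delta\varepsilon)^{-3}$ | $m^2H^{3/2}\varepsilon^{-6}$ |
| Trajectories and critic features | $dm(\delta\varepsilon)^{-3}$ | $m^2H^{3/2}\varepsilon^{-6}$ |

**Contributions.** Every entry is both an upper and a lower bound.

- **A three-way separation in Lipschitz MDPs.** A variant of PSBE is minimax optimal. It beats every return-based learner by a factor $d/m$, and every learner without critic features by $\min\{H,d/m\}$. The factor $d$ remains necessary even with a known linear policy and arbitrary action noise.
- **No gain from a critic in smooth MDPs.** The optimal rate does not depend on $d$. It is attained without a critic, by combining perturbations held for a whole episode with perturbations of a single step.
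- **One construction for all six lower bounds.** We hide a long ascent path in polylogarithmic dimension while keeping the Lipschitz constant within a logarithmic factor of the slope.

## 2 PRELIMINARIES

The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde on $O,\Omega,\Theta$ hides logarithmic factors.

### 2.1 Markov Decision Process

The MDP has actions in $\mathbb R^m$, transition kernel $P$, rewards $r(s,a)\in[0,1]$, initial law $P_0$ and discount $\gamma$. Put $H=1/(1-\gamma)\ge2$. As in Anonymous (2027), data come from the chain $\gamma P+(1-\gamma)P_0$. We take restarts to be observed.

An *episode* $(s_0,a_0,\dots,s_\tau,a_\tau)$ is the stretch between two restarts, and has $H$ steps on average. Its *return* is $Y=r(s_\tau,a_\tau)$. For a policy $\pi$, let

$$V^\pi(s)=\mathbb E[Y\mid s_0=s],\qquad Q^\pi=(1-\gamma)r+\gamma PV^\pi .$$

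These are the usual discounted values divided by $H$. The law $\nu^\pi$ of $s_\tau$ is the discounted visitation distribution, so $\mathbb E\sum_{t\le\tau}f(s_t)=H\,\mathbb E_{\nu^\pi}f$.

We use the convention $V(s_{\tau+1})=Y$ for every value function or estimate $V$. Then $V^\pi(s_t)$ is a martingale in $[0,1]$, which gives the total variance bound (cf. Azar et al., 2013)

$$\mathbb E\sum_{t\le\tau}\big(V^\pi(s_{t+1})-V^\pi(s_t)\big)^2\le1. \tag{1}$$

### 2.2 Problem Formulation and Core Idea

Let $\mu_\theta$, $\theta\in\mathbb R^d$, be deterministic policies. Write $V^\theta,Q^\theta,\nu^\theta$ for the associated quantities and $J(\theta)=\mathbb E_{P_0}V^\theta$.

In the smooth regime, stationarity is measured by $\|\nabla J(\theta)\|$. In the Lipschitz regime we use the standard substitute $\|\nabla J(\theta)\|_\delta$. This is the distance from $0$ to the closed convex hull of the gradients of $J$ in the ball $B(\theta,\delta)$ (Goldstein, 1977; Zhang et al., 2020).

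A learner starts at $\theta=0$. It *succeeds* if its output $\hat\theta$ has expected stationarity measure at most $\varepsilon$ and

$$\mathbb E J(\hat\theta)\ge J(0)-c_0. \tag{2}$$

Here $c_0$ is a small absolute constant, fixed in Appendix D. Condition (2) excludes moving to a flat region of poor policies. Our upper bounds hold for any fixed $c_0>0$.

We define three minimax complexities. Each is the least number of episodes with which some learner succeeds on every instance of the regime.

- $N_{\rm ret}$: the learner chooses one parameter per episode and observes only rewards.
- $N_{\rm traj}$: the learner knows the policy class, observes all states and rewards, and chooses arbitrary actions.
- $N_{\rm crit}$: the learner is also given features satisfying Assumption 1 below.

**Key insight.** An action carries only $\tilde O(m)$ bits about a $d$-dimensional perturbation. Conditioning the perturbation on the action therefore reduces its squared norm from $d$ to $\tilde O(m)$. A Monte Carlo return pays this price at each of $H$ steps, whereas by (1) TD errors pay it once. In a smooth MDP, directions that barely move the actions can be perturbed more strongly, and this recovers the same saving without a critic.

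### 2.3 Actor-critic architecture

**Assumption 1 (Linear critic).** A known feature map satisfies $\|\varphi\|\le1$. For every $\theta$ there is $\omega$ with $\|\omega\|\le R_\omega$ and $\mathbb E_{\nu^\theta}(\varphi^\top\omega-V^\theta)^2\le\Xi$.

The weights $\omega$ must be learned, and those episodes are counted. All our upper bounds use the same actor, the online-to-nonconvex conversion of Cutkosky et al. (2023). Kornowski & Shamir (2024) applied it to smoothed objectives.

**Algorithm 1** (radius $\rho$, step size $\xi$, $T$ rounds of $K$ steps)

1. Start each round at the last point $x_0$ of the previous round, initially $0$. Set $e_1=0$.
2. For $j=1,\dots,K$:
   - set $x_j=x_{j-1}+e_j$ and draw $w_j$ uniformly from the segment $[x_{j-1},x_j]$;
   - compute a gradient estimate $\hat g_j$ at $w_j$;
   - let $e_{j+1}$ be the projection of $e_j+\xi\hat g_j$ onto $B(0,\rho/K)$.
3. Output $\hat\theta=\frac1K\sum_jw_j$ from a uniformly chosen round.

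## 3 FUNDAMENTAL ASSUMPTIONS

We use the regularity assumptions of Montenegro et al. (2024) and Anonymous (2027), with constants at most one.

### 3.1 Lipschitz Regime

**Assumption 2.** The support of $P(\cdot|s,a)$ does not depend on $a$. On this support, $\log P(s'|s,a)$ is 1-Lipschitz in $a$. The reward is 1-Lipschitz in $a$, and $\mu_\theta(s)$ is 1-Lipschitz in $\theta$.

### 3.2 Smooth Regime

**Assumption 3.** In addition, $\nabla_a\log P$ and $\nabla_ar$ are 1-Lipschitz in $a$. The Jacobian $D_\theta(s)=\nabla_\theta\mu_\theta(s)$ is $L_{2,\mu}$-Lipschitz in $\theta$ in operator norm, with $L_{2,\mu}\le1$.

## 4 MAIN THEORY

### 4.1 Performance discrepancy bounds

Propositions 1 and 2 are proved in Appendix A.

**Proposition 1.** *Under Assumption 2, suppose that in every state all actions of a stationary policy $\pi$ lie within $\beta$ of the action of a deterministic policy $\mu$. Then $\|\nu^\pi-\nu^\mu\|_{TV}$ and $\|V^\pi-V^\mu\|_\infty$ are at most $2\sqrt H\beta$. In particular, $J$ is $2\sqrt H$-Lipschitz.*

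### 4.2 Smoothness of the deterministic objective

At small scales, the gradient of $J$ differs from an affine map by only $O(\sqrt H)$ times the displacement. Symmetric perturbations cancel the affine part.

**Proposition 2.** *Under Assumptions 2 and 3, for each $x$ there is a matrix $B_x$ such that, for all $z$ and all unit vectors $v$,*

$$|\langle\nabla J(x+z)-\nabla J(x)-B_xz,v\rangle|\le C\sqrt{H\,\mathbb E_{\nu^x}\big[\|D_xv\|^2\|D_xz\|^2\big]}+C\sqrt HL_{2,\mu}\|z\|+CH^3\|z\|^2 .$$

*In particular, the left side is at most $C\sqrt H\|z\|+CH^3\|z\|^2$.*

### 4.3 Convergence analysis

The proofs for this subsection are in Appendix B.

**Lemma 3 (Ascent lemma; after Cutkosky et al., 2023).** *Let $\Phi:\mathbb R^d\to[0,1]$ be continuously differentiable and let $\rho,\varepsilon\le1\le\mathcal V$. Suppose each $\hat g_j$ has second moment at most $\mathcal V$, and its conditional bias for $\nabla\Phi(w_j)$ has expected norm at most $c\varepsilon$. For $K\asymp\mathcal V/\varepsilon^2$, $T\asymp1/(\rho\varepsilon)$ and a suitable $\xi$, the round chosen by Algorithm 1 satisfies*

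$$\mathbb E\Big\|\frac1K\sum_j\nabla\Phi(w_j)\Big\|\le\frac\varepsilon2,\qquad \mathbb E\Phi(x_0)\ge\Phi(0)-\frac{c_0}2 .$$

**Step-based estimators.** Set $\sigma=\delta/(C\sqrt{d\log(d/\delta)})$ and $h=\sigma\delta$. For $u\sim\mathcal N(0,I_d)$ we then have $\mathbb P(\sigma\|u\|>\delta/2)\le h^2$.

Fix a query point $w$. Let $a(s,u)$ be $\mu_{w+\sigma u}(s)$ rounded to the grid $(h/\sqrt m)\mathbb Z^m$, with $u$ replaced by $0$ when $\sigma\|u\|>\delta/2$. Run one episode with $a_t=a(s_t,u_t)$ and independent $u_t$. Given a critic $\hat V$ with values in $[0,1]$, define

$$\psi_t=\mathbb E[u_t\mid s_t,a_t],\qquad \Delta_t=\hat V(s_{t+1})-\hat V(s_t),$$

$$\hat g_{\rm MC}=\frac Y\sigma\sum_{t\le\tau}\psi_t,\qquad \hat g_{\rm TD}=\frac1\sigma\sum_{t\le\tau}\Delta_t\psi_t .$$

The second estimator is the PSBE update with $\psi_t$ in place of $u_t$. Conditioning a score on the executed action is the idea behind marginal policy gradients (Eisenach et al., 2019). Computing $\psi_t$ involves the policy only.

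**Proposition 4.** *Under Assumption 2, let $\delta\le cH^{-3/2}$, $\|w-x\|\le\delta/2$ and $\hat\Xi=\mathbb E_{\nu^x}(\hat V-V^x)^2$. Let $\Phi(w)=\mathbb EJ(w+\sigma u)$. As estimators of $\nabla\Phi(w)$:*

1. *$\hat g_{\rm MC}$ has bias at most $CH^{3/2}\delta$ and second moment $\tilde O(Hm/\sigma^2)$.*
2. *$\hat g_{\rm TD}$ has bias at most $C(H^{3/2}\delta+H\hat\Xi^{1/2})$ and second moment $\tilde O(m(1+H\hat\Xi)/\sigma^2)$.*

**Proposition 5.** *Under Assumptions 2 and 3, let $\varepsilon\le cH^{-8}$ and fix $x$. After $\lceil mH^6\rceil$ preliminary episodes at $x$, a critic-free estimator of $\nabla J(w)$ is available for all $w\in B(x,\varepsilon/\sqrt H)$. It uses $O(\log H)$ episodes, has expected bias at most $c\varepsilon$, and has second moment $\tilde O(Hm^2/\varepsilon^2)$.*

### 4.4 Minimax sample complexity

The lower bounds use a random function that reveals its parameters one at a time. Such chains appear in Carmon et al. (2020). Zhou et al. (2026) build a multiscale hidden path for smooth functions in fixed dimension. We also need the Lipschitz constant to be close to the slope.

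**Proposition 6 (Hidden path).** *Let $n\ge C$, $T=2^n-1$ and $S=8n2^n$. Draw independent keys $v_1,\dots,v_T\sim\mathcal N(0,I_m/m)$. There are numbers $\kappa\asymp1/n$ and $r_0\asymp1/n^2$, points $o_t$ determined by $v_1,\dots,v_{t-1}$, functions $F,F_1,\dots,F_T:\mathbb R^m\to[0,1]$, and an event $\mathcal E$ of probability at least $1-T^Ce^{-cm}$, with the following properties. Say that $x$ **hits** key $t$ if $\langle x-o_t,v_t\rangle>\kappa\|x-o_t\|$.*

*(a) $F$ is $Cn/S$-Lipschitz, $\nabla F$ is $Cn^3/S$-Lipschitz, and $F(0)\ge7/16$.*

*(b) On $\mathcal E$, if $F(x)\ge1/4$ and $x$ does not hit key $T$, then some $v$ with $\|v\|\le2$ satisfies $\langle\nabla F,v\rangle\ge1/(4S)$ throughout $B(x,r_0/2)$.*

*(c) $F_t$ depends only on $v_1,\dots,v_t$, and $F_t(x)$ is $Cn^2/S$-Lipschitz in $v_t$. On $\mathcal E$, $F(x)=F_t(x)$ whenever $x$ hits none of the keys $t,\dots,T$.*

Appendix C proves this proposition. For the two theorems below, Appendix B proves the upper bounds and Appendix D the lower bounds.

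**Theorem 7 (Lipschitz regime).** *Let $\varepsilon\le c$, $\delta\le c\varepsilon H^{-3/2}$ and $\Lambda=\log(1/(\delta\varepsilon))$. Suppose that $C\Lambda^3\le m\le d\le cHm/(\Lambda\varepsilon)^2$. Under Assumption 2,*

$$N_{\rm ret}=\tilde\Theta\Big(\frac{d^2}{\delta^3\varepsilon^3}\Big),\qquad N_{\rm traj}=\tilde\Theta\Big(\frac{d\min\{d,Hm\}}{\delta^3\varepsilon^3}\Big).$$

*If also $R_\omega\ge2H\sqrt d$, $0\le\Xi\le c\varepsilon^2/H^2$ and $\delta\le\varepsilon/(R_\omega H)^2$, then*

$$N_{\rm crit}=\tilde\Theta\Big(\frac{dm}{\delta^3\varepsilon^3}\Big).$$

**Theorem 8 (Smooth regime).** *Let $\varepsilon\le cH^{-8}$, $C\log^3(1/\varepsilon)\le m\le d$, $R_\omega\ge2H$ and $\Xi\ge0$. Under Assumptions 2 and 3,*

$$N_{\rm ret}=\tilde\Theta\Big(\frac{d^2H^{3/2}}{\varepsilon^6}\Big),\qquad N_{\rm traj},\ N_{\rm crit}=\tilde\Theta\Big(\frac{m^2H^{3/2}}{\varepsilon^6}\Big).$$

**Remark 1.** The lower bounds on $N_{\rm traj}$ and $N_{\rm crit}$ use finite state spaces and linear policies. The upper bounds do not need the restrictions on $m$ and $d$. Expected transition counts are $H$ times the episode counts.

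**Remark 2 (Scope).** We do not determine the rates for bounded $m$, at low accuracy, or in the Lipschitz regime when $d$ exceeds the stated range. The lower bounds use condition (2). The theorems count samples only, and computing $\psi_t$ may be expensive for a nonlinear policy.

## A APPENDIX A

### A.1 Proof of Proposition 1

In each state, the two next-state laws have log-ratio at most $\beta$ in absolute value. By Hoeffding's lemma their KL divergence is at most $\beta^2/2$. The chain rule and Pinsker's inequality bound the total variation between the two state sequences by $\sqrt H\beta/2$, for any initial law. This bounds the distance between the laws of $s_\tau$. Given $s_\tau$, the returns differ by at most $\beta$. ∎

### A.2 Proof of Proposition 2

The assumptions give $\|\nabla_aP\|\le P$, $\|\nabla_a^2P\|\le2P$ almost everywhere, and $P(\cdot|s,a)\le e^{\|a-a'\|}P(\cdot|s,a')$. Hence the kernel $P^\theta$ and the reward $r^\theta$ of $\mu_\theta$ have first-order expansions at $\theta=x+z$ with remainder $C\|z\|^2$, uniformly in the state.

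Apply the resolvent identity twice to

$$V^\theta=(1-\gamma)(I-\gamma P^\theta)^{-1}r^\theta,\qquad \nu^\theta=(1-\gamma)P_0(I-\gamma P^\theta)^{-1}.$$

It shows that $V^\theta-V^x$ and $\nu^\theta-\nu^x$ have norm at most $CH\|z\|$, and are linear in $z$ up to $CH^2\|z\|^2$. The norms are the supremum and total variation norms. It also gives the deterministic policy gradient formula

$$\nabla J(\theta)=H\,\mathbb E_{\nu^\theta}\big[D_\theta^\top\nabla_aQ^\theta(s,\mu_\theta(s))\big].$$

Let $\mathcal L(\theta)=H\,\mathbb E_{\nu^x}Q^x(s,\mu_\theta(s))$, so that $\nabla\mathcal L(x)=\nabla J(x)$. With action gradients evaluated at $\mu_\theta(s)$,

$$\nabla J(\theta)-\nabla\mathcal L(\theta)=H\!\int\! D_\theta^\top\nabla_aQ^x\,d(\nu^\theta-\nu^x)+\gamma H\!\int\! D_\theta^\top\nabla_aP(V^\theta-V^x)\,d\nu^\theta .$$

Replace the two differences by their linear parts, and evaluate all other factors at $x$. This defines $B_xz$ and incurs an error at most $CH^3\|z\|^2$.

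It remains to bound $\nabla\mathcal L(x+z)-\nabla\mathcal L(x)$. Put $a_0=\mu_x(s)$ and

$$b(s)=H^{-1}+\big(\mathrm{Var}_{s'\sim P(\cdot|s,a_0)}V^x(s')\big)^{1/2}.$$

By (1), $\mathbb E_{\nu^x}b^2\le C/H$. Derivatives of $P$ integrate to zero, so we may center $V^x$ when differentiating $Q^x$. Thus, on $B(a_0,1)$, the map $\nabla_aQ^x(s,\cdot)$ is bounded by $Cb(s)$ and is $Cb(s)$-Lipschitz. Since it is bounded everywhere, for all $a$ we have

$$\|\nabla_aQ^x(s,a)-\nabla_aQ^x(s,a_0)\|\le Cb(s)\|a-a_0\|+C\|a-a_0\|^2 .$$

For $a=\mu_{x+z}(s)$, we have $\|a-a_0\|\le\min\{\|z\|,\|D_xz\|+\|z\|^2\}$. Therefore

$$|\langle\nabla\mathcal L(x+z)-\nabla\mathcal L(x),v\rangle|\le CH\,\mathbb E_{\nu^x}\big[b\,(\|D_xv\|\|D_xz\|+L_{2,\mu}\|z\|)\big]+CH\|z\|^2 .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

## B APPENDIX B

### B.1 Proof of Lemma 3

Take $\xi=(\rho/K)/\sqrt{\mathcal VK}$. The regret bound for projected online gradient ascent gives

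$$\sum_j\langle\hat g_j,e_j\rangle\ge\frac\rho K\Big\|\sum_j\hat g_j\Big\|-\frac{\rho^2}{2\xi K^2}-\frac\xi2\sum_j\|\hat g_j\|^2 .$$

The choice of $w_j$ gives $\mathbb E[\Phi(x_j)-\Phi(x_{j-1})]=\mathbb E\langle\nabla\Phi(w_j),e_j\rangle$. Splitting the errors into bias and martingale parts gives $\mathbb E\|\sum_j(\hat g_j-\nabla\Phi(w_j))\|\le cK\varepsilon+\sqrt{K\mathcal V}$. For $K\ge\mathcal V/(c\varepsilon)^2$, every round therefore satisfies

$$\mathbb E[\Phi(x_K)-\Phi(x_0)]\ge\rho\Big(\mathbb E\Big\|\frac1K\sum_j\nabla\Phi(w_j)\Big\|-4c\varepsilon\Big).$$

Summing over $T=\lceil4/(\rho\varepsilon)\rceil$ rounds proves the first claim. Any initial sequence of rounds loses at most $4c\varepsilon\rho T\le20c$ in expectation, which proves the second for small $c$. ∎

### B.2 Proof of Proposition 4

Let $\pi$ be the executed policy. Its actions lie within $2\delta$ of those of $\mu_x$. Put $\hat Q=(1-\gamma)r+\gamma P\hat V$, which is 1-Lipschitz in the action. For $\hat g_{\rm MC}$, take $\hat V=V^\pi$ in this definition. Proposition 1 then gives $\hat\Xi^{1/2}\le4\sqrt H\delta$.

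**Bias.** Since $\mathbb E[\psi_t\mid s_t]=0$, both estimators have mean

$$\frac H\sigma\,\mathbb E_{s\sim\nu^\pi}\mathbb E_u\big[u\,\hat Q(s,a(s,u))\big].$$

Bessel's inequality gives $\|\mathbb E[uf(u)]\|\le\|f\|_{L^2}$. Hence replacing $a(s,u)$ by $\mu_{w+\sigma u}(s)$ changes the mean by at most $2Hh/\sigma=2H\delta$. By Gaussian integration by parts, the new mean is $\mathbb E\nabla\mathcal L(w+\sigma u)$, where

$$\mathcal L(\theta)=H\,\mathbb E_{\nu^\pi}\hat Q(s,\mu_\theta(s)).$$

For $\theta,\theta'\in B(x,\delta)$, the performance difference lemma (Kakade & Langford, 2002) reads

$$J(\theta')-J(\theta)=H\,\mathbb E_{\nu^{\theta'}}\big[Q^\theta(s,\mu_{\theta'}(s))-Q^\theta(s,\mu_\theta(s))\big].$$

We turn the right side into $\mathcal L(\theta')-\mathcal L(\theta)$ by four replacements: $\nu^{\theta'}\to\nu^x$, $Q^\theta\to Q^x$, $Q^x\to\hat Q$ and $\nu^x\to\nu^\pi$. By Proposition 1, the first, second and fourth each cost at most $CH^{3/2}\delta\|\theta'-\theta\|$. For the third, use

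$$|P(\cdot|s,\mu_{\theta'}(s))-P(\cdot|s,\mu_\theta(s))|\le C\|\theta'-\theta\|\,P(\cdot|s,\mu_x(s))$$

and $\gamma\nu^xP^x\le\nu^x$. Its cost is at most $CH\hat\Xi^{1/2}\|\theta'-\theta\|$.

Thus $J-\mathcal L$ is $C(H^{3/2}\delta+H\hat\Xi^{1/2})$-Lipschitz on $B(x,\delta)$. It is $CH$-Lipschitz everywhere, and $w+\sigma u$ leaves the ball with probability at most $h^2$. Both bias bounds follow.

**Second moments.** Given the state, the action takes at most $M=(2+\sqrt m/\sigma)^m$ values, with probabilities $p_a$. For any event $A$, Jensen's inequality gives $\exp\langle y,\mathbb E[u|A]\rangle\le e^{\|y\|^2/2}/\mathbb P(A)$. Optimizing over $y$ yields

$$\|\psi_t\|^2\le2\log(1/p_{a_t}).$$

So the conditional mean of $\|\psi_t\|^2$ is at most $2\log M=\tilde O(m)$. The $\psi_t$ are martingale differences and $|Y|\le1$, so $\mathbb E\|\hat g_{\rm MC}\|^2\le2H\log M/\sigma^2$.

Each summand of $\hat g_{\rm TD}$ has conditional mean of norm at most $1+2\delta$. Therefore

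$$\mathbb E\|\hat g_{\rm TD}\|^2\le CH^2+\frac2{\sigma^2}\mathbb E\sum_{t\le\tau}\Delta_t^2\|\psi_t\|^2 .$$

The conditional mean of $(\|\psi_t\|^2-2\log(MH))_+$ is at most $2\sum_ap_a\log_+\frac1{MHp_a}\le2/H$. As $|\Delta_t|\le1$, the last expectation is at most $2+2\log(MH)\,\mathbb E\sum_t\Delta_t^2$. Finally, (1) and Proposition 1 give

$$\mathbb E\sum_t\Delta_t^2\le3+6H\,\mathbb E_{\nu^\pi}(\hat V-V^\pi)^2\le C(1+H\hat\Xi+H^{3/2}\delta).$$

Since $H^2\le\sigma^{-2}$, the claim follows. ∎

### B.3 Proof of Proposition 5

Let $G_w=\mathbb E_{\nu^w}D_w^\top D_w$. Let $\hat G$ be the average of $D_x^\top D_x$ over the last states of the preliminary episodes. Then $\hat G\preceq I$, $\operatorname{tr}\hat G\le m$ and $\mathbb E\|\hat G-G_x\|_F\le H^{-3}$. Also $\|G_w-G_x\|\le C\varepsilon$ by Proposition 1. Hence $\zeta=1+H^3\sup_w\|\hat G-G_w\|$ satisfies $\mathbb E\zeta\le C$.

Put $j_0=\lceil3\log_2H\rceil$ and $\varepsilon'=c'\varepsilon/j_0$. For $0\le j<j_0$, let $U_j$ be the span of the eigenvectors of $\hat G$ with eigenvalues in $(\lambda_j/2,\lambda_j]$, where $\lambda_j=2^{-j}\ge H^{-3}$. Then $\dim U_j\le2m/\lambda_j$. On the remaining subspace $U_\infty$, we have $\hat G\preceq H^{-3}I$. We estimate each component of the gradient from one episode.

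**Perturbations held for an episode.** Draw a standard Gaussian $u\in U_j$ and set $\sigma_j=\varepsilon'/\sqrt{Hm\lambda_j}$. Play $\mu_w(s)+\sigma_jD_w(s)u$ throughout the episode, and return $Yu/\sigma_j$. The second moment is at most $2Hm^2/\varepsilon'^2$.

The affine class $z\mapsto\mu_w+D_wz$ has $L_{2,\mu}=0$, and its objective has gradient $\nabla J(w)$ at $z=0$. Apply Proposition 2 to this class. The term $B z$ has mean zero, and $\mathbb E_u\|D_wu\|^2\le m$. So the bias along a unit vector $v\in U_j$ is at most

$$C\sqrt{Hm\sigma_j^2\,v^\top G_wv}+CH^3\sigma_j^2\dim U_j\le C\varepsilon'\sqrt\zeta+CH^8\varepsilon'^2 .$$

**Perturbation of a single step.** For $U_\infty$ we use action noise, in the manner of Kumar et al. (2020). Choose a time $t$ with probability $p_t=(1-\sqrt\gamma)\gamma^{t/2}$. Play $\mu_w$, adding $\sigma_\infty z$ at step $t$ only, where $z\sim\mathcal N(0,I_m)$ and $\sigma_\infty=\varepsilon'\sqrt{H/m}$. Return the projection onto $U_\infty$ of

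$$\mathbf 1\{t\le\tau\}\,\frac{Y\,D_w(s_t)^\top z}{p_t\sigma_\infty}.$$

Since $\sum_t\gamma^t/p_t\le4H^2$, the second moment is at most $4Hm^2/\varepsilon'^2$. Before projection, the mean is $H\,\mathbb E[D_w^\top\nabla_aQ^w(s,\mu_w(s)+\sigma_\infty z)]$ with $s\sim\nu^w$. The map $\nabla_aQ^w$ is 2-Lipschitz in the action. So the bias along a unit vector $v\in U_\infty$ is at most $2H\sigma_\infty\sqrt{m\,v^\top G_wv}\le2\varepsilon'\sqrt\zeta$.

Sum the $j_0+1$ estimates and take $c'$ small. ∎

### B.4 Upper bounds in Theorems 7 and 8

**Lipschitz regime.** Apply Lemma 3 with $\Phi=\mathbb EJ(\cdot+\sigma u)$ and $\rho=\delta/2$. It requires $O(\mathcal V/(\delta\varepsilon^3))$ estimates.

- With returns only, run $\mu_{w+\sigma u}$ for one episode and use $Yu/\sigma$. This is unbiased, with $\mathcal V=\tilde O(d^2/\delta^2)$.
- With trajectories, use the better of this estimator and $\hat g_{\rm MC}$. Then $\mathcal V=\tilde O(d\min\{d,Hm\}/\delta^2)$.
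- With critic features, fit a critic at the start $x$ of each round and use $\hat g_{\rm TD}$.

To fit the critic, run $\mu_x$ and apply averaged projected stochastic gradient descent on $B(0,R_\omega)$ to the episode loss $H^{-1}\sum_{t\le\tau}(\varphi(s_t)^\top\omega-Y)^2$. This loss is convex, and its mean is $\mathbb E_{\nu^x}(\varphi^\top\omega-V^x)^2$ plus a constant. Its gradient has second moment at most $CR_\omega^2$. After $N_c$ episodes and clipping to $[0,1]$, we get $\mathbb E\hat\Xi\le\Xi+CR_\omega^2/\sqrt{N_c}$.

Take $N_c=C(R_\omega H/\varepsilon)^4$. Proposition 4 then gives expected bias at most $c\varepsilon$ and $\mathcal V=\tilde O(dm/\delta^2)$. The condition on $\delta$ gives $N_c\le C(\delta\varepsilon)^{-2}=O(K)$, so fitting the critic does not change the order of the cost.

In the chosen round, each $w_j$ is within $\delta/2$ of $\hat\theta$. Hence each $\nabla\Phi(w_j)$ is within $4\sqrt Hh^2$ of the convex hull defining $\|\nabla J(\hat\theta)\|_\delta$. It follows that $\mathbb E\|\nabla J(\hat\theta)\|_\delta\le\varepsilon$. Condition (2) follows from $|J(\hat\theta)-\Phi(x_0)|\le4\sqrt H\delta$.

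**Smooth regime.** Apply Lemma 3 with $\Phi=J$ and $\rho=c\varepsilon/\sqrt H$. Since $\sum_j(w_j-\hat\theta)=0$, Proposition 2 gives

$$\Big\|\nabla J(\hat\theta)-\frac1K\sum_j\nabla J(w_j)\Big\|\le C(\sqrt H\rho+H^3\rho^2)\le\varepsilon/2 .$$

Condition (2) follows as before. Thus $O(\mathcal V\sqrt H/\varepsilon^4)$ estimates suffice.

With returns only, use $Yu/\sigma$ with $\sigma=c\varepsilon/\sqrt{Hd}$. Proposition 2 bounds its bias by a small multiple of $\varepsilon$, and $\mathcal V=O(Hd^2/\varepsilon^2)$. With trajectories, use Proposition 5. Its preliminary episodes number $O(K)$ per round. ∎

## C APPENDIX C

This appendix proves Proposition 6. Here $s$ denotes the parameter of a curve. Fix $\alpha=10^{-4}$, $L=10^5n$, $\kappa=1/(8L)$ and $r_0=c/n^2$ with $c$ small.

### C.1 The path

Let $\lambda_t$ be $16$ times the largest power of two dividing $t$. Put $S_t=\sum_{i\le t}\lambda_i$, so that $S_T=S$. Call $[S_{t-1},S_t]$ *run* $t$.

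Define $q:[0,S]\to\mathbb R^T$ by $q(0)=0$, with $q_t'(s)$ equal to the length of the part of $[s-1,s]$ that lies in run $t$. For this purpose, run 1 extends to $-\infty$. The path and the reference points are

$$p(s)=\sum_tq_t(s)v_t,\qquad o_t=p(S_{t-1}).$$

Thus $p$ is a polygon with rounded corners.

Among consecutive runs of maximal length $\lambda$, at most $2^i$ have length $2^{-i}\lambda$. Their lengths therefore sum to at most $n\lambda$, and their squared lengths to at most $2\lambda^2$. An increment $w=q(b)-q(a)$, with $a\le b$, has nonnegative coordinates. Apart from at most four, its nonzero coordinates are the lengths of consecutive runs. Hence

$$\|w\|_2^2\le6\|w\|_\infty^2,\qquad b-a=\|w\|_1\le(n+4)\|w\|_\infty. \tag{3}$$

Let $\mathcal E$ be the event that the map $w\mapsto\sum_tw_tv_t$ preserves squared norms within a factor $1\pm\alpha$ on all linear combinations of two increments. These vectors lie in at most $T^C$ subspaces of dimension at most ten. On each subspace the failure probability is at most $Ce^{-cm}$, by concentration of the singular values of a Gaussian matrix (Davidson & Szarek, 2001). This gives the stated probability.

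On $\mathcal E$, we have $\|v_t\|^2\in[1-\alpha,1+\alpha]$, the tangent $p'$ is 2-Lipschitz, and

$$|b-a|\le3n\|p(b)-p(a)\|. \tag{4}$$

We need one more geometric fact. Let $o$ be the midpoint of $p(a)$ and $p(b)$, and let $\varrho=\|p(b)-p(a)\|/2$. On $\mathcal E$,

$$\max_{s\in[a,b]}\|p(s)-o\|\le(1+2\alpha)\varrho,\qquad \min_{s\in[a,b]}\|p(s)-o\|\le0.92\,\varrho. \tag{5}$$

Indeed, the squared distance from $q(s)$ to the midpoint of $q(a)$ and $q(b)$ is

$$\|w\|_2^2/4-\langle q(s)-q(a),\,q(b)-q(s)\rangle .$$

The inner product is nonnegative. When the largest coordinate of $w$ is half traversed, it is at least $\|w\|_\infty^2/4\ge\|w\|_2^2/24$. Transferring both bounds to $p$ gives (5).

### C.2 The function

For $j\ge1$, let $Z_j=\{0\}\cup\bigcup_t[S_{t-1}+2^j,S_t]$, where runs shorter than $2^j$ contribute nothing. Define

$$\Theta_s(2^j)=2\big(s-\max(Z_j\cap[0,s])\big),\qquad \Theta_s(R)=0\ \text{ for }R\le1,$$

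and interpolate linearly in $R$. The gaps of $Z_j$ have length at most $n2^{j-1}+2^j\le n2^j$. Hence $0\le\Theta_s(R)\le2nR$, and $\Theta_s$ is $4n$-Lipschitz.

Suppose $s=b+e$ lies in the run starting at $b$. Then $(b,s]$ does not meet $Z_j$ when $2^j>e$, so

$$\Theta_s(R)=\Theta_b(R)+2e\qquad\text{for }R\ge2\max\{e,1\}. \tag{6}$$

Put

$$g_s(y)=s-L\|y-p(s)\|-\Theta_s(\|y-p(s)\|),\qquad f=\sup_{0\le s\le S}g_s .$$

Each $g_s$ decreases with the distance to $p(s)$, at a rate between $L/2$ and $2L$. So $f$ is $2L$-Lipschitz, $f\le S$ and $f(0)\ge0$.

**Lemma 9 (Ascent).** *On $\mathcal E$, suppose $x$ does not hit key $T$. Then some $v$ with $\|v\|\le2$ satisfies $f(y+hv)\ge f(y)+h/2$ whenever $h\ge0$ and $y,\,y+hv\in B(x,r_0)$.*

*Proof.* Let $p(s_0)$ be a point of the path nearest to $x$, at distance $R$. If $g_s(y)\ge g_{s_0}(y)$, then (4) and the bound on $\Theta$ give

$$\|y-p(s)\|\le\frac{L+5n}{L-3n}\|y-p(s_0)\|\le(1+\alpha)\|y-p(s_0)\| .$$

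On $B(x,r_0)$, the supremum defining $f$ can thus be restricted to

$$\mathcal A=\{s:\|x-p(s)\|\le(1+\alpha)R+3r_0\}.$$

*Case $R<3r_0/\alpha$.* Every point within distance 1 of $p(S)$ is within distance 2 of $o_T+16v_T$, and so hits key $T$. Hence $s_0\le S-1/4$. By (4), $|s-s_0|\le Cnr_0$ on $\mathcal A$.

Take $v=p'(s_0)$. Then $h\le3r_0$, and all relevant distances are below 1, where $\Theta$ vanishes. For $s\in\mathcal A$,

$$g_{s+h}(y+hv)\ge g_s(y)+h-L\|p(s+h)-p(s)-hv\|\ge g_s(y)+h(1-CLnr_0).$$

The choice of $r_0$ makes the last factor at least $1/2$.

*Case $R\ge3r_0/\alpha$.* Now $R\le\|x-p(s)\|\le(1+2\alpha)R$ on $\mathcal A$. Apply (5) with $a=\min\mathcal A$ and $b=\max\mathcal A$. We have $\varrho\le(1+2\alpha)R$, and the second part of (5) gives $\|o-x\|\ge R-0.92\varrho\ge R/15$. For $s\in\mathcal A$, the first part gives

$$2\langle p(s)-x,o-x\rangle\ge R^2+\|o-x\|^2-(1+2\alpha)^4R^2\ge\|o-x\|^2/2 .$$

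Take $v=(o-x)/\|o-x\|$, so that $\langle p(s)-x,v\rangle\ge R/60$. Within $B(x,r_0)$, moving along $v$ reduces the distance to each such $p(s)$ at rate at least $1/62$. Each $g_s$ with $s\in\mathcal A$ then increases at rate at least $L/124\ge1$. ∎

Let $f_t$ be the supremum of $g_s$ over $s\le\min\{S_t,S_{t-1}+1/\kappa\}$. It depends only on $v_1,\dots,v_t$. Since $q_t(s)\le1/\kappa$ on this range, it is $2L/\kappa$-Lipschitz in $v_t$.

**Lemma 10 (Hiding).** *On $\mathcal E$, if $x$ hits none of the keys $t,\dots,T$, then $f=f_t$ on $B(x,r_0)$.*

*Proof.* Fix $y\in B(x,r_0)$ and $s=b+e$ in run $i\ge t$, where $b=S_{i-1}$. It suffices to show $g_s(y)\le g_b(y)$ when $i>t$, and when $i=t$ and $e\ge1/\kappa$. Backward induction on the runs then proves the lemma.

Put $z=y-o_i$ and $R=\|z\|$. Since $x$ does not hit key $i$ and $2r_0\le\kappa$, we have $\langle z,v_i\rangle\le\kappa(R+1)$. Also $p(s)-p(b)=e_1v_{i-1}+e_2v_i$, where $e_1,e_2\ge0$, $e_1+e_2=e$ and $e_1\le1/2$. We claim that

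$$\langle z,p(s)-p(b)\rangle\le2\kappa e(R+1),\qquad \max\{R,e\}\ge4. \tag{7}$$

If $e\ge1/\kappa$, this follows from $e_1\langle z,v_{i-1}\rangle\le R\le\kappa eR$. If $i>t$, then $x$ does not hit key $i-1$ either. The vector $y-o_{i-1}$ is within distance 1 of $z+\lambda_{i-1}v_{i-1}$, so

$$\langle z,v_{i-1}\rangle\le\kappa(R+2\lambda_{i-1}+2)-0.9\lambda_{i-1}+2\le\kappa R-8 .$$

This gives the first part of (7) and forces $R\ge4$.

Let $R'=\|y-p(s)\|$. Using (7), $R+1\le2R+e$ and $\|p(s)-p(b)\|^2\ge e^2/3$, we get

$$R'^2\ge R^2-8\kappa eR+(1/3-4\kappa)e^2 .$$

If $R\ge2e$, then $R\ge4$ and $R'\ge R-4\kappa e$. By (6), $g_s(y)\le g_b(y)-e+8L\kappa e=g_b(y)$.

If $R<2e$, then $R'^2\ge R^2+e^2/4$, so $R'\ge R+e/17$. Hence $g_s(y)-g_b(y)\le e-Le/17+4ne\le0$. ∎

### C.3 Regularization

Set $\eta=r_0/(48L)$. For a bounded $2L$-Lipschitz function $g$, define

$$g^\natural(x)=\sup_y\inf_z\Big\{g(z)+\frac{\|y-z\|^2}{4\eta}-\frac{\|x-y\|^2}{2\eta}\Big\}.$$

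By Lasry & Lions (1986), $g^\natural$ is $2L$-Lipschitz, lies between $\inf g$ and $\sup g$, and has a $1/\eta$-Lipschitz gradient.

The optimization can be restricted to $\|y-x\|\le4L\eta$ and $\|z-y\|\le8L\eta$. So $g_1\ge g_2+a$ on $B(x,r_0/4)$ implies $g_1^\natural(x)\ge g_2^\natural(x)+a$. In particular, $|g^\natural-g|\le1$. The operation also commutes with translations.

Define

$$F=\frac12+\frac{(\max\{f,-S\})^\natural}{2S},$$

and define $F_t$ from $f_t$ in the same way. Property (a) is immediate. If $F(x)\ge1/4$, then $f>-S$ on $B(x,r_0)$, and Lemma 9 gives (b). Lemma 10 and the comparison property give (c). ∎

## D APPENDIX D

This appendix proves the lower bounds in Theorems 7 and 8.

### D.1 The MDPs

Take $k\le d/m$ independent copies $F^1,\dots,F^k$ from Proposition 6, and a scale $\ell>0$. Let $H_0$ be the largest odd integer not exceeding $H$.

In the **open MDP**, a state $(j,i,z)$ consists of a clock $j<H_0$, a block index $i$ and a counter $z\le j$. The clock and counter start at zero. The index is redrawn uniformly from $\{1,\dots,k\}$ at every step. Action $a$ tosses a coin with heads probability

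$$\frac12+\frac{F^i(a/\ell)}{16\sqrt H},$$

and heads increments the counter. After $H_0$ tosses the chain enters one of two absorbing states. Their reward is 1 if the majority was heads, and 0 otherwise. All other rewards are zero. There are at most $4H^2k$ states, so one-hot features satisfy Assumption 1 with $\Xi=0$ and $R_\omega=2H\sqrt k$.

The **masked MDP** hides the counter by random relabeling, a device used in rich-observation lower bounds (e.g. Sekhari et al., 2021). The state also holds a label drawn uniformly from a large finite set at each restart. In place of $z$, it holds $z+\mathrm{mask}(\text{label},j)$ modulo $H_0$. The mask is a uniformly random table that is part of the unknown MDP.

Unless a label repeats, the displayed counters are independent uniform variables. The probability of a repeat can be made arbitrarily small. We may therefore assume that the learner observes only block indices, episode lengths and the final majority.

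In both MDPs, the policy plays the $i$-th block $\theta_i\in\mathbb R^m$ of $\theta$ when the index is $i$. This policy is linear and 1-Lipschitz. We have

$$J(\theta)=\Gamma(\bar F(\theta)),\qquad \bar F(\theta)=\frac1k\sum_iF^i(\theta_i/\ell),$$

$$\Gamma(x)=\gamma^{H_0}\,\mathbb P\Big(\mathrm{Bin}\big(H_0,\tfrac12+\tfrac x{16\sqrt H}\big)>\tfrac{H_0}2\Big).$$

Stirling's formula and $\gamma^{H_0}\ge1/4$ give $\Gamma'\ge c_1$ on $[0,1]$, for an absolute constant $c_1\in(0,1]$. We fix $c_0=c_1/32$.

By Proposition 6(a), Assumptions 2 and 3 respectively hold when

$$Cn\le\sqrt HS\ell,\qquad\text{and additionally}\qquad Cn^3\le\sqrt HS\ell^2. \tag{8}$$

### D.2 The cost of following the path

Let $W=k$ for the open MDP and $W=k\min\{k,H\}$ for the masked MDP.

**Lemma 11.** *Suppose $m\ge Cn^2\log(HkT)$, and that a learner uses $N\le cWm^2S^2T/n^6$ episodes. For each block $i$, with probability at least $1-c_0/32$, its event $\mathcal E$ holds and $\hat\theta_i/\ell$ does not hit its key $T$.*

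*Proof.* Condition on the keys of the other blocks. Call $a/\ell$ a *query* when $a$ is played in block $i$.

**An auxiliary interaction.** We use a coupling similar to the shadow experiment of Zhang et al. (2026). Keep a stage $t$, initially 1. When a query hits key $t<T$, increase $t$ by one. Then answer the query using $F_t$ in place of $F$.

Call it an *accident* if a query, or the rescaled output, hits a key beyond the stage at which it was chosen. Such a key is independent of the chosen point and of its own reference point. The probability of an accident is therefore at most $(HN+1)Te^{-\kappa^2m/2}$, which is negligible under the assumption on $m$.

On $\mathcal E$ and without accidents, Proposition 6(c) shows that the auxiliary and true interactions agree. It remains to show that the auxiliary interaction is unlikely to reach stage $T$.

**Information in one stage.** Condition on the history at the start of stage $t$, including the earlier keys, the past coins and the learner's random seed. The key $v_t$ still has law $\mathcal N(0,I_m/m)$.

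Continue to answer with $F_t$ for the rest of the current episode and for $N_1$ further episodes. This agrees with the auxiliary interaction until the stage ends. Let $O$ contain the learner's observations and all remaining coins of the current episode.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{Ent}(g)\le\frac1{2m}\mathbb E[\|\nabla g\|^2/g]$ for this law. Apply it to each likelihood $\mathbb P(O=o\mid v_t)$ and sum over $o$, as in Aras et al. (2019). This gives

$$I(v_t;O)\le\frac1{2m}\,\mathbb E\|\nabla_{v_t}\log\mathbb P(O\mid v_t)\|^2 .$$

Scores of successive observations are martingale differences, so their second moments add. Put $\chi=Cn^2/S\le1$. An observed coin of block $i$ contributes at most $C\chi^2/H$. Hence the current episode contributes at most $C\chi^2$, and each further open episode at most $C\chi^2/k$.

In a masked episode, the actions do not depend on the coins. Given the actions and indices, the majority is heads with probability in $[1/2,3/4]$, by Pinsker's inequality. The derivative of this probability with respect to one coin's bias is the probability that the other coins tie, which is at most $C/\sqrt H$.

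If block $i$ is visited $Z$ times, the masked episode thus contributes at most $C\chi^2Z^2/H^2$. Since $\mathbb EZ^2\le H/k+H^2/k^2$, its expected contribution is at most $C\chi^2/W$. In both MDPs,

$$I(v_t;O)\le\frac{C\chi^2}m\Big(1+\frac{N_1}W\Big).$$

**Length of a stage.** The queries are functions of $O$. If $v_t$ were independent of $O$, one of them would hit it with probability at most $H(N_1+1)e^{-\kappa^2m/2}$. For $N_1=\lfloor c\kappa^2m^2W/\chi^2\rfloor$, this is at most $e^{-\kappa^2m/4}$. By data processing, the actual probability of a hit is at most

$$\frac{I(v_t;O)+\log2}{\kappa^2m/4}\le\frac12 .$$

So each stage, given the past, lasts at least $N_1$ complete episodes with probability at least $1/2$. By Azuma's inequality, stage $T$ is reached within $TN_1/8$ episodes with probability at most $e^{-cT}$. Finally, $N_1\asymp Wm^2S^2/n^6$. ∎

### D.3 From unfinished paths to non-stationarity

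Suppose a learner with the budget of Lemma 11 satisfies (2) on every instance. Expectations below include the random choice of instance.

If $\bar F(\hat\theta)<3/8$, then $J(\hat\theta)\le J(0)-2c_0$. Since $J\le1$, condition (2) forces $\mathbb P(\bar F(\hat\theta)\ge3/8)\ge c_0/2$. On that event, at least one eighth of the blocks have $F^i(\hat\theta_i/\ell)\ge1/4$.

Let $\phi$ be the fraction of blocks to which Proposition 6(b) applies at $\hat\theta_i/\ell$. Lemma 11 gives

$$\mathbb E\phi\ge c_0/16-c_0/32=c_0/32. \tag{9}$$

**Lipschitz regime.** Take $k=\lfloor d/m\rfloor$ and $\ell=C_2n^{5/2}\delta/\sqrt k$. Form $v\in\mathbb R^d$ from the directions of Proposition 6(b) on those blocks, with zeros elsewhere, and divide it by $2\sqrt k$. Then $\|v\|\le1$.

For $y\in B(\hat\theta,\delta)$, at most $4\delta^2/(\ell r_0)^2\le Ck/(C_2^2n)$ blocks move by more than $\ell r_0/2$. Apply Proposition 6(a) to these blocks and Proposition 6(b) to the others. For $C_2$ large,

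$$\langle\nabla\bar F(y),v\rangle\ge\frac{\phi-c_0/64}{8\sqrt kS\ell}.$$

When the right side is positive, $c_1$ times it is a lower bound on $\|\nabla J(\hat\theta)\|_\delta$. By (9),

$$\mathbb E\|\nabla J(\hat\theta)\|_\delta\ge\frac c{\sqrt kS\ell}\ge\frac{c'}{n^{5/2}S\delta}.$$

Choose the largest $n$ for which the last expression exceeds $\varepsilon$. Then $n\le C\Lambda$, $S=\tilde\Theta(1/(\delta\varepsilon))$ and $\sqrt kS\ell\asymp1/\varepsilon$.

The first condition in (8) becomes $k\le cH/(n\varepsilon)^2$, which follows from the bound on $d$. The hypothesis of Lemma 11 follows from $m\ge C\Lambda^3$. A successful learner therefore needs $\tilde\Omega(Wm^2/(\delta\varepsilon)^3)$ episodes.

For the open MDP, $Wm^2\asymp dm$, which bounds $N_{\rm crit}$. For the masked MDP, $Wm^2\asymp d\min\{d,Hm\}$, which bounds $N_{\rm traj}$.

**Smooth regime.** Take the open MDP with $k=1$. By (9), $\mathbb E\|\nabla J(\hat\theta)\|\ge c/(S\ell)$. This exceeds $\varepsilon$ when $\ell=c'/(S\varepsilon)$ with $c'$ small.

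Choose the largest $n$ with $n^3S\le c''\sqrt H/\varepsilon^2$. For small $c''$, both conditions in (8) hold, and $n\le C\log(1/\varepsilon)$. Lemma 11 gives the lower bound $\tilde\Omega(m^2H^{3/2}/\varepsilon^6)$ for both $N_{\rm crit}$ and $N_{\rm traj}$.

**Returns only.** Use one copy $F$ of Proposition 6 in dimension $d$, and store its keys in the state, which the learner does not see. Let the first coordinate of $\mu_\theta(s)$ be $F(\theta/\ell)/\sqrt H$, and let the others be zero.

Let the heads probability be $1/2+g(a_1)/16$. Here $g(a)=a$ on $[0,1]$, $|g|\le2$ and $|g'|,|g''|\le1$. The conditions in (8) again imply Assumptions 2 and 3.

For every $\theta$, the rewards have the same law as in the open MDP with $k=1$ and action dimension $d$. The preceding arguments, with $d$ in place of $m$, give $\tilde\Omega(d^2/(\delta\varepsilon)^3)$ in the Lipschitz regime and $\tilde\Omega(d^2H^{3/2}/\varepsilon^6)$ in the smooth regime. ∎
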